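\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Optimal estimation of trans-ancestry genetic correlation with unbalanced genetic effects and unknown linkage disequilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a trans-ancestry genetic correlation $\varphi$ can be estimated from two genome-wide association studies with $p$ variants and $n\ge n_z$ participants. Zhao, Yang and Zhu obtained a consistent estimator when the three dimensions are proportional, the genetic effects are balanced with respect to linkage disequilibrium (LD), and the heritabilities and two LD moments are supplied. We remove all three requirements. Each variant may have its own unknown effect variances and covariance, and the LD matrices are unknown and need not be sparse or block-diagonal. Under fourth moment conditions, a reweighted genetic-predicted trait gives an estimator with error of order
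\[
n_z^{-1/2}+p^{-1/2}+\{p/(nn_z)\}^{1/2}+|\varphi|\min(1,\sqrt p/n_z).
\]
This rate is minimax optimal, even when the LD is known and the effects are i.i.d.\ Gaussian. In particular, as $p\to\infty$, uniformly consistent estimation is possible exactly when $n_z/\sqrt p\to\infty$. For well-conditioned LD, we also prove asymptotic normality, construct confidence intervals when $\sqrt p\ll n_z\ll p$, and attain the exact local minimax constant when $n\ll p$.

\medskip
\noindent\textbf{Keywords.} GWAS; Hadamard product; LD-dependent architecture; Minimax rate; Trans-ancestry genetic correlation.
\end{abstract}

\section{Introduction}\label{sec1}

Most of what is known about the genetics of complex traits comes from genome-wide association studies (GWAS) of European ancestry. Whether these findings carry over to another population depends on how similar the genetic effects are in the two groups. Trans-ancestry genetic correlation measures this similarity \citep{brown}. It usually has to be estimated from one large study and one much smaller study, with different patterns of linkage disequilibrium (LD).

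\citet{zyz}, hereafter ZYZ, considered the correlation between the observed trait in the small study and the trait predicted from the large study. Their main result, Theorem~1, gives the limit of this correlation when the sample sizes $n,n_z$ and the number of variants $p$ are proportional. Dividing by the limiting shrinkage factor yields a consistent estimator. We use the numbering of their arXiv version throughout.

Two challenges remain. The first is the genetic architecture. ZYZ let effect variances differ among variants, but their Condition~2(b) requires these differences to be balanced with respect to LD. Real effect sizes depend on LD \citep{gazal}, and such dependence biases the usual heritability estimators \citep{speed,gal}. The second challenge is the information needed for the correction. The shrinkage factor involves two LD moments and both heritabilities. One heritability belongs to the small population, and the cost of estimating it is not part of the theorem.

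Other work does not meet the two challenges together. \citet{fu} proved central limit theorems for prediction accuracy, and \citet{azriel} studied the consistency of summary statistic heritability estimators. Both consider one population and i.i.d.\ causal effects. \citet{xue} established asymptotic normality of cross-ancestry LD score regression with fixed effects. They assume Gaussian genotypes, known LD blocks of bounded size, and orthogonality conditions between effects and LD scores. The heritability estimator of \citet{wanglin} is consistent when the effects are decoupled from the spectrum of a working similarity matrix. Arbitrary effects can be handled if the inverse LD matrix is known or can be estimated \citep{dicker,ma,wangli}, or if the sample is larger than the LD matrix being inverted \citep{hou}. With known covariance, the optimal rate for dense signal strength is $n^{-1/2}+\sqrt p/n$. With unknown covariance and arbitrary fixed effects, however, consistent estimation is impossible once $p\gg n^{1+c}$ for some $c>0$ \citep{vg}.

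We show that in the random effect model of ZYZ, neither unbalanced effects nor unknown LD changes the optimal rate. The reason is that the LD enters the relevant moment equations only through the entrywise product $\Sigma_X\circ\Sigma_Z$ and its two within-population analogues. A sample LD matrix is an average over individuals, but the sample version of such a product is an average over \emph{pairs} of individuals. It is informative as soon as the number of pairs is large compared with $p$. We use this to construct an estimator, prove a matching lower bound, and derive its limiting distribution and efficiency.

The ingredients of the estimator have precedents. Regression on products of traits is due to \citet{he}, and moment estimation with one variance per coefficient goes back to \citet{hh}. The LDAK weights of \citet{speed} are designed to make weighted sums of local squared correlations equal to one; our population weights solve a genome-wide, unconstrained version of that equation. Hadamard systems are also used to estimate heteroscedastic noise variances \citep{dobriban}, and the gain from counting pairs is familiar in covariance-based signal recovery \citep{fengler}. Comparing regularized weights with population weights is a standard step in the analysis of minimax linear estimators \citep{hmz,hw}. Our contribution is the estimator for unstructured LD in two populations, together with its optimality theory.

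Section~\ref{sec2} describes the model. Section~\ref{sec3} presents the estimator and the main theorems. Section~\ref{sec4} treats summary statistics with reference panels, and Section~\ref{sec5} discusses limitations. The proofs are in the appendices.

\section{Modeling framework}\label{sec2}

\subsection{Model setups and assumptions}

We observe two GWAS on the same $p$ variants, with $n\ge n_z\ge2$:
\begin{itemize}
\item Population-I GWAS: $(X,y)$, with $X\in\R^{n\times p}$ and $y\in\R^n$;
\item Population-II GWAS: $(Z,y_z)$, with $Z\in\R^{n_z\times p}$ and $y_z\in\R^{n_z}$.
\end{itemize}
The traits follow the polygenic models
\begin{equation}\label{model}
y=X\beta+\epsilon\quad\text{and}\quad y_z=Z\alpha+\epsilon_z,
\end{equation}
where $X$, $Z$, $(\beta,\alpha)$, $\epsilon$ and $\epsilon_z$ are independent.

We write $\circ$ for the entrywise product, $\one$ for the vector of ones, and $D_u$ for the diagonal matrix with diagonal $u$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Fix $\kappa\ge8$. Positive constants $c,C$ depend only on $\kappa$. Limits are taken along arbitrary sequences of models that satisfy the conditions with the same $\kappa$. Hence all $O_p$ and $o_p$ statements are uniform over these models.

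\paragraph{SNP data}
The genotypes satisfy the following condition.
\begin{condition}\label{con1}
(a) $X=X_0\Sigma_X^{1/2}$ and $Z=Z_0\Sigma_Z^{1/2}$. Each of $X_0$ and $Z_0$ has i.i.d.\ entries with mean zero, variance one and fourth moment at most $\kappa$. The matrices $\Sigma_X,\Sigma_Z$ are positive semidefinite, with unit diagonals and norms at most $\kappa$.

(b) $(\one^Tu)^2\le\kappa p\cdot u^T(\Sigma_X\circ\Sigma_Z)u$ for all $u\in\R^p$.
\end{condition}

ZYZ bound the smallest eigenvalues of both LD matrices away from zero. Part (b) is weaker, as can be seen from the identity
\begin{equation}\label{had}
u^T(\Sigma_X\circ\Sigma_Z)u=\|\Sigma_X^{1/2}D_u\Sigma_Z^{1/2}\|_F^2 .
\end{equation}
If just one of the matrices has smallest eigenvalue at least $1/\kappa$, then \eqref{had} is at least $\|u\|^2/\kappa$, and (b) follows. If $\Sigma_X=\Sigma_Z=\Sigma$, then (b) holds even for singular $\Sigma$, because
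\begin{equation}\label{self}
(\one^Tu)^2=\{\tr(\Sigma^{1/2}D_u\Sigma^{1/2})\}^2\le p\cdot u^T(\Sigma\circ\Sigma)u .
\end{equation}

\paragraph{Genetic effects and random errors}
The next condition is the random effect model of ZYZ without the balance assumption. We make explicit that the moment bounds are uniform.
\begin{condition}\label{con2}
The pairs $(\beta_j,\alpha_j)$, $j=1,\ldots,p$, are independent with mean zero. They satisfy $\max(\E\beta_j^4,\E\alpha_j^4)\le\kappa/p^2$ and $\min(\E\|\beta\|^2,\E\|\alpha\|^2)\ge1/\kappa$. Each of $\epsilon$ and $\epsilon_z$ has i.i.d.\ entries with mean zero and fourth moment at most $\kappa$. The error variances are $\sigma_\epsilon^2$ and $\sigma_{\epsilon_z}^2$.
\end{condition}
The distribution of $(\beta_j,\alpha_j)$ may depend on $j$ and on the LD matrices in any way. Variants may be null, and the covariances may have either sign.

\subsection{Heritability and trans-ancestry genetic correlation}

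The index $k=0$ refers to cross-population quantities, and $k=1,2$ to the two populations. Put
\[
b_0=\beta\circ\alpha,\quad b_1=\beta\circ\beta,\quad b_2=\alpha\circ\alpha,\qquad
\theta_k=\E b_k,\quad g_k=\one^T\theta_k .
\]
The vectors $\theta_k$ contain $3p$ unknown parameters, and $\|\theta_k\|_\infty\le C/p$.

\paragraph{Heritability}
The trait variances are $v_1=g_1+\sigma_\epsilon^2$ and $v_2=g_2+\sigma_{\epsilon_z}^2$. The heritabilities are $h_\beta^2=g_1/v_1$ and $h_\alpha^2=g_2/v_2$.

\paragraph{Trans-ancestry genetic correlation}
The population correlation and the realized correlation used by ZYZ are
\[
\varphi=\frac{g_0}{(g_1g_2)^{1/2}}\quad\text{and}\quad
\varphi_{\beta\alpha}=\frac{\beta^T\alpha}{\|\beta\|\,\|\alpha\|}.
\]
Chebyshev's inequality gives $\one^Tb_k=g_k+O_p(p^{-1/2})$. Thus $\varphi_{\beta\alpha}=\varphi+O_p(p^{-1/2})$ as $p\to\infty$, and our upper bounds hold for both targets.

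\paragraph{Effective numbers of variants}
Let $K_0=\Sigma_X\circ\Sigma_Z$, $K_1=\Sigma_X\circ\Sigma_X$ and $K_2=\Sigma_Z\circ\Sigma_Z$. Each row of an LD matrix has squared norm at most $\kappa$. By the Cauchy--Schwarz inequality, the absolute row sums of $K_k$, and hence $\|K_k\|$, are at most $\kappa$. By Condition~\ref{con1}(b) and \eqref{self}, $\one$ is orthogonal to the null space of $K_k$. With $K_k^+$ the pseudoinverse, define $w_k=K_k^+\one$ and $M_k=\one^Tw_k$. Applying the same two inequalities at $u=w_k$, and using $\|K_k\|\le\kappa$, we get
\begin{equation}\label{M}
K_kw_k=\one\quad\text{and}\quad p/\kappa\le M_k\le\kappa p .
\end{equation}
The numbers $M_k$ will determine the efficient variance.

\section{Estimation using reweighted genetic-predicted traits}\label{sec3}

\subsection{Effects of an unbalanced genetic architecture}

Let $\wh\beta=X^Ty/n$ and $\wh\alpha=Z^Ty_z/n_z$ be the marginal summary statistics. The naive and corrected estimators of ZYZ are
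\[
G=\frac{y_z^TZ\wh\beta}{\|y_z\|\,\|Z\wh\beta\|}\quad\text{and}\quad
G^M=G\cdot\frac{\{\tr(\Sigma_X^2\Sigma_Z)/p+\tr(\Sigma_X\Sigma_Z)/(nh_\beta^2)\}^{1/2}}{h_\alpha\tr(\Sigma_X\Sigma_Z)/p}.
\]
We first find the limit of $G$ without balance. Let $\ell=K_0\one$ be the vector of cross-ancestry LD scores.

\begin{thm}\label{thm1}
Under model \eqref{model} and Conditions~\ref{con1} and~\ref{con2}, if $n_z\to\infty$ and $p/n\to\omega\in(0,\infty)$, then
\[
G=\frac{\ell^T\theta_0}{v_2^{1/2}\{\tr(\Sigma_X\Sigma_Z\Sigma_XD_{\theta_1})+v_1\tr(\Sigma_X\Sigma_Z)/n\}^{1/2}}+o_p(1).
\]
\end{thm}

Replacing each $\theta_k$ by its average $g_k\one/p$ gives the formula in Theorem~1 of ZYZ. Without balance, that replacement can produce a large error. For instance, if $\theta_1=\theta_2=\one/p$, then $G^M=p\,\ell^T\theta_0/(\one^T\ell)+o_p(1)$, which is an average weighted by LD scores. \citet{gal} describe the corresponding bias for heritability.

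As an example, let $\Sigma_X=\Sigma_Z$. Suppose that half of the variants are unlinked, and that the rest form blocks of $33$ variants with pairwise correlation $1/2$. The LD scores in the two halves are $1$ and $9$. Let the effects be $N(0,1/p)$, identical across populations in one half and independent in the other. Then $\varphi=0.5$, but $G^M$ converges to $0.1$ or $0.9$, depending on which half is shared. The two cases have the same LD matrices and heritabilities. So no correction factor built from those quantities can make $G$ consistent in both.

\subsection{Rate-optimal estimators of trans-ancestry genetic correlation}

We therefore reweight the variants. Let $\mathcal E_0$ be the set of pairs with one individual from each study. Let $\mathcal E_1$ and $\mathcal E_2$ be the sets of ordered pairs of distinct individuals within each study. Their sizes are
\[
N_0=nn_z,\qquad N_1=n(n-1),\qquad N_2=n_z(n_z-1).
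\]
For a pair $e$, let $f_e\in\R^p$ be the entrywise product of the two genotype vectors, and let $t_e$ be the product of the two trait values. Then $\E(t_e\mid X,Z)=f_e^T\theta_k$ for $e\in\mathcal E_k$. Define
\[
\wh K_k=\frac1{N_k}\sum_{e\in\mathcal E_k}f_ef_e^T\quad\text{and}\quad
s_k=\frac1{N_k}\sum_{e\in\mathcal E_k}t_ef_e .
\]
Thus $\wh K_k$ is positive semidefinite, $\E\wh K_k=K_k$, and $\E(s_k\mid X,Z)=\wh K_k\theta_k$. Set
\[
\delta_0^2=\frac1{n_z}+\frac p{N_0},\qquad
\delta_1^2=\frac1{n}+\frac p{N_1},\qquad
\delta_2^2=\frac1{n_z}+\frac p{N_2}.
\]
For ridge parameters $\lambda_k>0$, our estimators of $w_k$ and $g_k$ are
\[
\wh w_k=(\wh K_k+\lambda_kI)^{-1}\one\quad\text{and}\quad \wh g_k=\wh w_k^Ts_k .
\]
In particular, $\wh g_0=y_z^T\wt y/n_z$, where $\wt y=Z(\wh w_0\circ\wh\beta)$ is a reweighted genetic-predicted trait.

Let $\wh v_1=\|y\|^2/n$ and $\wh v_2=\|y_z\|^2/n_z$. To keep the denominators away from zero, put $\wt g_k=\max\{\wh g_k,\min(\delta_k,1)\wh v_k\}$ for $k=1,2$. We define
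\[
\wh\varphi=\frac{\wh g_0}{(\wt g_1\wt g_2)^{1/2}}\quad\text{and}\quad
\wh\varphi_h=\frac{\wh g_0}{h_\beta h_\alpha(\wh v_1\wh v_2)^{1/2}},
\]
with the value zero if a denominator vanishes. The first estimator uses only the data. The second covers the setting of ZYZ in which the heritabilities are supplied. For $\tau\in[0,1]$, let
\[
r(\tau)=\frac1{\sqrt{n_z}}+\frac1{\sqrt p}+\sqrt{\frac p{nn_z}}+\tau\min\Big(1,\frac{\sqrt p}{n_z}\Big).
\]
The following theorem is our main result.

\begin{thm}\label{thm2}
Under model \eqref{model} and Conditions~\ref{con1} and~\ref{con2}, let $\lambda_k=\delta_k^2$. If $\min(n_z,p,nn_z/p)\to\infty$, then $\wh g_k-g_k=O_p(\delta_k+p^{-1/2})$ for $k=0,1,2$, and
\[
\wh\varphi-\varphi=O_p\{r(|\varphi|)\},\qquad \wh\varphi_h-\varphi=O_p\{r(0)\}.
\]
\end{thm}

In the proportional regime of ZYZ, $\wh\varphi$ is thus root-$n$ consistent, with no balance assumption and no external input. The theorem also covers studies in which both sample sizes are far smaller than $p$. The next result shows that the rate cannot be improved for any genotype distribution.

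\begin{thm}\label{thm3}
Fix $n\ge n_z\ge2$, $p\ge1$, $\tau\in(0,1]$ and a distribution of $(X,Z)$ satisfying Condition~\ref{con1}. Let $\mathcal P_\tau$ consist of the models satisfying Condition~\ref{con2} with i.i.d.\ Gaussian effect pairs, Gaussian errors and $|\varphi|\le\tau$. Then
\[
\inf_{\wt\varphi}\sup_{\Pp\in\mathcal P_\tau}
\Pp\big[\,|\wt\varphi-\varphi|\ge c\min\{\tau,r(\tau)\}\,\big]\ge\frac14,
\]
where the estimator $\wt\varphi$ may depend on the genotype distribution. If both heritabilities are known to equal $1/2$, the same bound holds with $r(0)$ in place of $r(\tau)$.
\end{thm}

The error $\tau$ is attained by the estimator zero. Hence the minimax rate over $|\varphi|\le\tau$ is $\min\{\tau,r(\tau)\}$. It is the same for i.i.d.\ effects with known LD as for unbalanced effects with unknown LD.

Taking $\tau=1$ gives two sharp sample size conditions as $p\to\infty$. With known heritabilities, uniformly consistent estimation is possible if and only if $n_z\to\infty$ and $nn_z/p\to\infty$. With unknown heritabilities, it is possible if and only if $n_z/\sqrt p\to\infty$, however large $n$ is. This clarifies the suggestion of ZYZ that a second study with hundreds of participants is enough. Their UK Biobank analysis has $p=461{,}488$, so $\sqrt p\approx679$. Their Asian cohort, with $n_z=9188$, is well above this scale, whereas a cohort of a few hundred is not.

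\subsection{Asymptotic normality and efficiency}

For inference we exclude degenerate LD and vanishing noise.
\begin{condition}\label{con3}
(a) $\lambda_{\min}(K_k)\ge1/\kappa$ for $k=0,1,2$. (b) $\min(\sigma_\epsilon^2,\sigma_{\epsilon_z}^2)\ge1/\kappa$.
\end{condition}
By \eqref{had}, part (a) follows from the eigenvalue assumption of ZYZ. Let $a_0=(g_1g_2)^{-1/2}$, and let $a_k=-\varphi/(2g_k)$ for $k=1,2$. These are the partial derivatives of $\varphi$ with respect to the $g_k$. Define
\[
S=\sum_{k=0}^2a_kw_k^T(s_k-\wh K_kb_k),\qquad \sigma^2=\var(S\mid X,Z).
\]
With $\wh M_k=\wh w_k^T\wh K_k\wh w_k$, define also
\begin{align*}
\wh\sigma^2&=\frac{\wh v_2\|\wt y\|^2}{n_z^2\,\wt g_1\wt g_2}
+\frac{\wh\varphi^2}{2}\sum_{k=1}^2\frac{\wh v_k^2\wh M_k}{N_k\wt g_k^2},\\
V&=\frac{M_0}{N_0h_\beta^2h_\alpha^2}
+\frac{\varphi^2}{2}\Big(\frac{M_1}{N_1h_\beta^4}+\frac{M_2}{N_2h_\alpha^4}\Big).
\end{align*}

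\begin{thm}\label{thm4}
Under model \eqref{model} and Conditions~\ref{con1}--\ref{con3}, let $\lambda_k=\delta_k^{4/3}$. Suppose that $n_z/\sqrt p\to\infty$ and $n_z=O(p)$.

(a) We have $(\wh\varphi-\varphi_{\beta\alpha})/\sigma\to N(0,1)$ in distribution. Both $\sigma/r(|\varphi|)$ and its reciprocal are $O_p(1)$.

(b) If $n_z=o(p)$, then $\wh\sigma/\sigma\to1$ in probability and $(\wh\varphi-\varphi)/\wh\sigma\to N(0,1)$ in distribution.

(c) If $n=o(p)$, then $\sigma^2/V\to1$ in probability.
\end{thm}

Part (b) is the case of unbalanced data resources. It places no upper bound on $n$, and the interval $\wh\varphi\pm1.96\,\wh\sigma$ has asymptotic level $95\%$ uniformly in $\varphi\in[-1,1]$. In the setting of part (c), the variance $V$ is the smallest possible.

\begin{thm}\label{thm5}
Under the assumptions of Theorem~\ref{thm4}(c), suppose that the effects and errors are Gaussian, and that the covariance matrix of each $\sqrt p(\beta_j,\alpha_j)$ has smallest eigenvalue at least $1/\kappa$. Then there are Gaussian models $\Pp_t$, $t\in\R$, with correlations $\varphi_t$ and the following properties.

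(a) $\Pp_0$ is the given model, and the genotype distribution does not depend on $t$. For fixed $t$, the entries of $p\theta_k$ and the error variances change uniformly by $o(1)$, and Conditions~\ref{con1}--\ref{con3} eventually hold with $2\kappa$.

(b) Let $\mathcal L\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Every sequence of estimators $\wt\varphi$ satisfies
\[
\sup_{J\subset\R\ \mathrm{finite}}\ \liminf\ \max_{t\in J}\ \E_t\,\mathcal L\Big(\frac{\wt\varphi-\varphi_t}{\sqrt V}\Big)\ \ge\ \E\,\mathcal L(\zeta),\qquad \zeta\sim N(0,1).
\]
Equality holds for $\wh\varphi$.
\end{thm}
The competing estimators may use $\Sigma_X$ and $\Sigma_Z$. In this regime, not knowing the LD therefore costs nothing even in the leading constant.

\section{Reference panels in trans-ancestry analysis}\label{sec4}

The weights $\wh w_k$ use the genotypes of both studies. Suppose instead that only $\wh\beta,\wh\alpha,\wh v_1,\wh v_2$ are released. Suppose also that two reference panels of sizes $\check n\ge\check n_z$ are available. They satisfy Condition~\ref{con1}(a) with LD matrices $\Sigma_X$ and $\Sigma_Z$, and are independent of each other and of all variables in \eqref{model}.

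Let $\check K_k$, $\check\delta_k$ and $\check r$ be the versions of $\wh K_k$, $\delta_k$ and $r$ computed from the panels. Put $\check w_k=(\check K_k+\check\delta_kI)^{-1}\one$, and define
\[
\check g_0=\check w_0^T(\wh\beta\circ\wh\alpha),\qquad
\check g_1=\check w_1^T\frac{n\,\wh\beta\circ\wh\beta-\wh v_1\one}{n-1},\qquad
\check g_2=\check w_2^T\frac{n_z\,\wh\alpha\circ\wh\alpha-\wh v_2\one}{n_z-1}.
\]

\begin{thm}\label{thm6}
Under model \eqref{model} and Conditions~\ref{con1}, \ref{con2} and~\ref{con3}(a), if $p\to\infty$ and $\min(n_z,\check n_z)/\sqrt p\to\infty$, then
\[
\frac{\check g_0}{|\check g_1\check g_2|^{1/2}}-\varphi=O_p\{r(|\varphi|)+\check r(|\varphi|)\}.
\]
\end{thm}
Thus panels much larger than $\sqrt p$ suffice for consistency, without any LD block structure. Panels of the same order as the two studies give the optimal rate.

\section{Discussion}\label{sec5}

In the random effect model, trans-ancestry genetic correlation can be estimated at the optimal rate without modeling how effect variances depend on LD, and without structural assumptions such as banding. A large first study reduces the error in the genetic covariance. It cannot remove the error in the heritability of the second population, which is the source of the $\sqrt p$ threshold.

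Some questions remain open. When $n_z$ is proportional to $p$, Theorem~\ref{thm4} gives normality, but $\sigma^2$ involves quadratic functionals of the $\theta_k$ that we have not estimated. When $n$ is of order $p$ or larger, we prove optimality of the rate but not of the constant. As in ZYZ, the effects are independent across variants, the genotypes are standardized in the population, and the LD matrices have bounded norm. The lower bound of \citet{vg} shows that our heritability rate cannot extend to arbitrary fixed effects. Finally, the results here are theoretical, and the estimators have not been evaluated on real data.

\appendix
\section{Appendix: main proofs}\label{appA}

\subsection{Notation and lemmas}

We drop the index $k$ when it is fixed. For $k=0,1,2$, let $(U,U')$ be $(X,Z)$, $(X,X)$ and $(Z,Z)$, respectively. Write $(\Sigma,\Sigma')$ for the corresponding LD matrices and $(y_U,y_{U'})$ for the traits. For $u\in\R^p$, let $A(u)=UD_uU'^T/N$, with the diagonal set to zero when $k=1,2$. Directly from the definitions,
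\begin{equation}\label{ident}
u^Ts=y_U^TA(u)y_{U'},\qquad \wh Ku=\diag\{U^TA(u)U'\},\qquad N\|A(u)\|_F^2=u^T\wh Ku .
\end{equation}
Put $\bar\delta=\delta+p^{-1/2}$ and $P=\lambda(\wh K+\lambda I)^{-1}$. Then $0\preceq P\preceq I$ and
\begin{equation}\label{decomp}
\wh g-g=\wh w^T(s-\wh K\theta)-\one^TP\theta .
\end{equation}

Let $\xi$ be the vector obtained by stacking $\sqrt p\beta$, $\epsilon$, $\sqrt p\alpha$ and $\epsilon_z$. It consists of independent \emph{blocks}, namely the pairs $\sqrt p(\beta_j,\alpha_j)$ and the single errors. With $L_U=(p^{-1/2}U,\ I)$, the trait $y_U$ is $L_U$ times a subvector of $\xi$. The conditional covariance matrix $\Omega$ of $(y,y_z)$ given $(X,Z)$ has submatrices
\[
\Omega_{11}=XD_{\theta_1}X^T+\sigma_\epsilon^2I,\qquad
\Omega_{12}=XD_{\theta_0}Z^T,\qquad
\Omega_{22}=ZD_{\theta_2}Z^T+\sigma_{\epsilon_z}^2I .
\]
The following lemmas are proved in Appendix~\ref{appB}. Conditions~\ref{con1} and~\ref{con2} are assumed in all of them.

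\begin{lem}\label{lem1}
(a) Let a random vector $\eta$ have independent centered blocks of size at most two, with coordinate fourth moments at most $C$. Then $\E(a^T\eta)^4\le C\|a\|^4$ and $\var(\eta^TQ\eta)\le C\|Q\|_F^2$ for deterministic $a$ and $Q$.

(b) We have $\|X\|^2=O_p(n+p)$, $\|Z\|^2=O_p(n_z+p)$ and $\|L_U\|\,\|L_{U'}\|\sqrt{p/N}=O_p(\bar\delta)$.

(c) Let $u$ be a function of the genotypes, possibly including the reference panels. If $u^T\wh Ku=O_p(\gamma^2p)$ for a deterministic sequence $\gamma$, then $u^T(s-\wh K\theta)=O_p(\gamma\bar\delta)$.

(d) For $k=1,2$, we have $\wh v_k-v_k=O_p(n_z^{-1/2}+p^{-1/2})$.
\end{lem}

The next lemma is the main estimate. It controls $\wh K$ on one deterministic vector at a time, which is why fourth moments suffice.

\begin{lem}\label{lem2}
For deterministic $u\in\R^p$ and $b=Ku$,
\[
\E\|(\wh K-K)u\|^2\le C\delta^2\,u^TKu\quad\text{and}\quad
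\E\,b^TPb\le C(\delta^2+\lambda)\,u^TKu .
\]
\end{lem}

\begin{lem}\label{lem3}
Under the assumptions of Theorem~\ref{thm4}, write $A=A(w)$ and $\wh A=A(\wh w)$.

(a) We have $\one^TP\theta=o_p(\delta)$ and $\|\wh A-A\|_F=o_p(\sqrt{p/N})$.

(b) Both $N\|A\|_F^2/M$ and $\wh M/M$ tend to one in probability.

(c) For each integer $m\ge1$, there is a deterministic $w^{(m)}$ with $\|w^{(m)}\|_\infty\le2^m$ and $\|w-w^{(m)}\|\le\kappa(1-\kappa^{-2})^m\sqrt p$.

(d) We have $\|A\|=o_p(\sqrt{p/N})$.
\end{lem}

\begin{lem}\label{lem4}
If $n_z=o(p)$, then $\|\Omega_{22}-v_2I\|=o_p(1)$. If $n=o(p)$, then also $\|\Omega_{11}-v_1I\|+\|\Omega_{12}\|=o_p(1)$.
\end{lem}

\subsection{Proof of Theorem~\ref{thm1}}

Here $\bar\delta_0\to0$ and $\E\,\one^T\wh K_0\one\le\kappa p$. Lemmas~\ref{lem1}(c) and~\ref{lem2} with $u=\one$ give
\[
y_z^TZ\wh\beta/n_z=\one^Ts_0=\one^T\wh K_0\theta_0+o_p(1)=\ell^T\theta_0+o_p(1).
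\]
Also $\|y_z\|^2/n_z=v_2+o_p(1)$. For the remaining factor, let $x_i$ be the rows of $X$ and put $q_i=y_ix_i$. Then
\[
\wh\beta^T\Sigma_Z\wh\beta=\frac1{n^2}\sum_iy_i^2x_i^T\Sigma_Zx_i+\frac1{n^2}\sum_{i\ne l}q_i^T\Sigma_Zq_l .
\]
We have $\var(x_i^T\Sigma_Zx_i)\le Cp$ and $\E y_i^4\le C$. By the Cauchy--Schwarz inequality, the first term is $\wh v_1\tr(\Sigma_X\Sigma_Z)/n+O_p(\sqrt p/n)$.

Given $\beta$, the $q_i$ are i.i.d.\ with mean $\Sigma_X\beta$, and $\|\E(q_iq_i^T\mid\beta)\|\le C(1+\|\beta\|^2)$ by Lemma~\ref{lem1}(a). The second term therefore has conditional mean $(1-n^{-1})\beta^T\Sigma_X\Sigma_Z\Sigma_X\beta$ and conditional variance $O_p(n^{-1}+pn^{-2})$. By Lemma~\ref{lem1}(a), it equals $\tr(\Sigma_X\Sigma_Z\Sigma_XD_{\theta_1})+o_p(1)$.

Conditioning on $\wh\beta$ gives $\|Z\wh\beta\|^2/n_z=\wh\beta^T\Sigma_Z\wh\beta\{1+O_p(n_z^{-1/2})\}$. Finally, Condition~\ref{con1}(b) at $u=\one$ gives $\tr(\Sigma_X\Sigma_Z)\ge p/\kappa$. The denominator in the theorem is thus bounded away from zero, and the result follows. \qed

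\subsection{Proof of Theorem~\ref{thm2}}

Apply Lemma~\ref{lem2} with $u=w$ and $\lambda=\delta^2$. By \eqref{M}, we obtain $\one^TP\one=O_p(\delta^2p)$. Hence
\[
|\one^TP\theta|\le(\one^TP\one)^{1/2}\|\theta\|=O_p(\delta)
\quad\text{and}\quad
\wh w^T\wh K\wh w\le\lambda^{-1}\one^TP\one=O_p(p).
\]
Now \eqref{decomp} and Lemma~\ref{lem1}(c) give $\wh g-g=O_p(\bar\delta)$.

For $k=1,2$, we claim that
\begin{equation}\label{ratio}
(g_k/\wt g_k)^{1/2}-1=O_p\{\min(\delta_k,1)+p^{-1/2}\}.
\end{equation}
By passing to subsequences, we may assume that $\delta_k$ tends to zero or is bounded away from zero. In the first case, $|\wt g_k-g_k|\le|\wh g_k-g_k|+\delta_k\wh v_k=O_p(\bar\delta_k)$, which gives \eqref{ratio}. In the second case, $1/\wt g_k=O_p(1)$ by the definition of $\wt g_k$ and Lemma~\ref{lem1}(d), so the left side of \eqref{ratio} is $O_p(1)$.

Since $\delta_1\le\delta_2$ and $\bar\delta_0\le r(0)$, it follows that
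\begin{equation}\label{phi}
\wh\varphi-\varphi=\frac{\wh g_0-g_0}{(\wt g_1\wt g_2)^{1/2}}
+\varphi\Big\{\Big(\frac{g_1g_2}{\wt g_1\wt g_2}\Big)^{1/2}-1\Big\}=O_p\{r(|\varphi|)\}.
\end{equation}
For $\wh\varphi_h$, use the same identity with $h_\beta^2\wh v_1$ and $h_\alpha^2\wh v_2$ in place of $\wt g_1$ and $\wt g_2$, and apply Lemma~\ref{lem1}(d). \qed

\subsection{Proof of Theorem~\ref{thm3}}

In a Gaussian model, the traits are $N(0,\Omega)$ given the genotypes. Suppose that $\Omega,\Omega'\succeq\Gamma\succ0$, and put $\Delta=\Omega'-\Omega$. The sum of the two Kullback--Leibler divergences between the corresponding normal laws is
\begin{equation}\label{KL}
\tfrac12\tr(\Omega^{-1}\Delta\,\Omega'^{-1}\Delta)\le\tfrac12\|\Gamma^{-1/2}\Delta\Gamma^{-1/2}\|_F^2 .
\end{equation}
If its expectation is at most $1/2$, Pinsker's inequality bounds the total variation distance between the joint laws by $1/2$. Under one of the two models, any estimator then errs by at least half the difference of the correlations with probability at least $1/4$. We use two pairs of models. In both, $\theta_k=g_k\one/p$ and $g_1=\sigma_\epsilon^2=1$, and $c_1\le1/2$ is a small constant.

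For the first pair, let $g_2=\sigma_{\epsilon_z}^2=1$, and let $g_0$ be $0$ or $t=c_1\min\{\tau,r(0)\}$. Both heritabilities equal $1/2$. The matrix
\[
R=(XX^T/p+I)^{-1/2}(XZ^T/p)(ZZ^T/p+I)^{-1/2}
\]
has norm at most one and rank at most $\min(n_z,p)$. Moreover, $\E\|R\|_F^2\le\E\|XZ^T\|_F^2/p^2\le\kappa nn_z/p$. Since $t\le1/2$, we can take $\Gamma$ to be half the covariance under $g_0=0$. The expectation of \eqref{KL} is then at most
\[
4t^2\,\E\|R\|_F^2\le Ct^2\min(n_z,p,nn_z/p)\le Cc_1^2 .
\]
This proves the bound with $\min\{\tau,r(0)\}$.

For the second pair, let $g_0=\tau/2$. Let $(g_2,\sigma_{\epsilon_z}^2)$ be $(1,1)$ or $(1+t,1-t)$, where $t=c_1\min(1,\sqrt p/n_z)$. The correlations differ by at least $\tau t/8$. Each entry of $ZZ^T/p-I$ has second moment at most $C/p$ by Lemma~\ref{lem1}(a). With $\Gamma=I/2$, the expectation of \eqref{KL} is at most $Ct^2n_z^2/p\le Cc_1^2$. This proves the bound with $\tau\min(1,\sqrt p/n_z)$.

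The sum of these two rates is at least $\min\{\tau,r(\tau)\}$, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm4}}

Write $r=r(|\varphi|)$ and $A_k=A_k(w_k)$. The assumptions imply that $\bar\delta_k\to0$ and $\sum_k|a_k|\bar\delta_k=O(r)$.

\paragraph{Linear expansion}
By \eqref{decomp}, Lemma~\ref{lem3}(a), and Lemma~\ref{lem1}(c) with $u=\wh w-w$,
\[
\wh g_k-g_k=w_k^T(s_k-\wh K_k\theta_k)+o_p(\bar\delta_k)=O_p(\bar\delta_k).
\]
Given the genotypes, $(\wh K_kw_k-\one)^T(b_k-\theta_k)$ is centered. Its variance is at most $C\|\wh K_kw_k-\one\|^2/p^2$, which is $O_p(\delta_k^2/p)$ by Lemma~\ref{lem2}. Hence
\[
\wh g_k-\one^Tb_k=w_k^T(s_k-\wh K_kb_k)+o_p(\bar\delta_k).
\]
With probability tending to one, $\wt g_k=\wh g_k$ for $k=1,2$. Use the identity in \eqref{phi} with $\one^Tb_k$ and $\varphi_{\beta\alpha}$ in place of $g_k$ and $\varphi$, and expand the square root. Since $\varphi_{\beta\alpha}=\varphi+O_p(p^{-1/2})$, we obtain
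\begin{equation}\label{lin}
\wh\varphi-\varphi_{\beta\alpha}=S+o_p(r).
\end{equation}

By \eqref{ident}, $\sum_ka_kw_k^Ts_k$ is a quadratic form in $\xi$. By Lemmas~\ref{lem1}(b) and~\ref{lem3}(b),(d), its symmetric matrix has Frobenius norm $O_p(r)$ and operator norm $o_p(r)$. The form contains no squared errors, because $A_1$ and $A_2$ have zero diagonals. Its within-block terms therefore sum to exactly $\sum_ka_kw_k^T\wh K_kb_k$. Removing diagonal blocks does not increase the Frobenius norm, and it at most doubles the operator norm. Consequently,
\begin{equation}\label{Q}
S=\xi^TQ\xi,\qquad \|Q\|_F=O_p(r),\qquad \|Q\|=o_p(r),
\end{equation}
where $Q$ is symmetric, depends only on the genotypes, and has zero diagonal blocks. In particular, $\sigma=O_p(r)$.

\paragraph{Lower bound on the variance}
Terms of $S$ that belong to different unordered pairs of blocks are conditionally uncorrelated. Keeping only products of errors gives
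\[
\sigma^2\ge a_0^2\sigma_\epsilon^2\sigma_{\epsilon_z}^2\|A_0\|_F^2+2a_2^2\sigma_{\epsilon_z}^4\|A_2\|_F^2 .
\]
Thus $p/N_0+\varphi^2p/N_2=O_p(\sigma^2)$, by Lemma~\ref{lem3}(b) and \eqref{M}.

The terms that pair an effect with an entry of $\epsilon_z$ are $a_0\beta^TX^TA_0\epsilon_z+2a_2\alpha^TZ^TA_2\epsilon_z$. Their sum has conditional variance at most $\sigma^2$. The second term has conditional variance at most $Ca_2^2\|A_2\|_F^2\|Z\|^2/p$, which is $O_p(\sigma^2)$ because $n_z=O(p)$. So the first term also has conditional variance $O_p(\sigma^2)$. Equivalently, $\|D_{\theta_1}^{1/2}X^TA_0\|_F=O_p(\sigma)$. By Lemma~\ref{lem2} and \eqref{ident},
\[
g_1+o_p(1)=\theta_1^T\wh K_0w_0=\tr(D_{\theta_1}X^TA_0Z)
\le\|D_{\theta_1}^{1/2}X^TA_0\|_F\,\|ZD_{\theta_1}^{1/2}\|_F=O_p(\sigma\sqrt{n_z}).
\]
Hence $n_z^{-1/2}=O_p(\sigma)$. Since $p^{-1}=O(n_z^{-1})$, we have shown that $r=O_p(\sigma)$.

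\paragraph{Normality}
We use Lindeberg replacement for multilinear forms, as in \citet{rotar}. Condition on the genotypes. Replace the blocks of $\xi$, one at a time, by independent centered Gaussian blocks with the same covariance, and call the resulting form $S^*$.

The form is affine in each block $\xi_B$. Its coefficient $2(Q\xi)_B$ does not involve $\xi_B$, and by Lemma~\ref{lem1}(a) its third absolute moment is at most $C\|Q_{B\cdot}\|_F^3$. Here $Q_{B\cdot}$ denotes the rows indexed by $B$. The first two moments of the exchanged blocks agree. Taylor's formula therefore bounds the difference between the conditional characteristic functions of $S/\sigma$ and $S^*/\sigma$ at $t$ by
\[
C|t|^3\sigma^{-3}\sum_B\|Q_{B\cdot}\|_F^3\le C|t|^3\sigma^{-3}\|Q\|\,\|Q\|_F^2=o_p(1).
\]
Because $Q$ has zero diagonal blocks, $S^*$ is centered and has conditional variance $\sigma^2$. After diagonalization, $S^*=\sum_i\mu_i(\zeta_i^2-1)$, with independent standard normal $\zeta_i$ and $\max_i|\mu_i|\le C\|Q\|=o_p(\sigma)$. Lyapunov's theorem and \eqref{lin} now prove (a).

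\paragraph{Evaluation of the variance}
Let $n_z=o(p)$, so that $p^{-1}=o(r^2)$. We show that
\begin{equation}\label{sig}
\sigma^2=a_0^2v_2\tr(A_0^T\Omega_{11}A_0)+2\sum_{k=1}^2a_k^2v_k^2M_k/N_k+o_p(r^2).
\end{equation}
Since $\sigma^2$ depends on the law of $\xi$ only through its covariance, we may compute it with Gaussian $\xi$. The within-block terms have conditional variance at most $C\sum_k\|\wh K_kw_k\|^2/p^2=O_p(1/p)$. Restoring them gives
\[
\sigma^2=2\tr(\mathcal A\Omega\mathcal A\Omega)+o_p(r^2),\qquad
\mathcal A=\begin{pmatrix}a_1A_1&a_0A_0/2\\ a_0A_0^T/2&a_2A_2\end{pmatrix},\qquad\|\mathcal A\|_F=O_p(r).
\]
By passing to subsequences, we may assume that $n=o(p)$ or $p=O(n)$.

If $n=o(p)$, Lemma~\ref{lem4} lets us replace $\Omega$ by $\diag(v_1I,v_2I)$ with error $o_p(r^2)$. Lemma~\ref{lem3}(b) then gives both \eqref{sig} and $\sigma^2=V+o_p(r^2)$. This proves (c).

If $p=O(n)$, the form $y^TA_1y$ has conditional variance $O_p(1/p)$, and $M_1/N_1=O(1/p)$. Both may be dropped. With $H=A_0^T\Omega_{12}$, the variance of the remaining form is
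\[
a_0^2\{\tr(A_0^T\Omega_{11}A_0\Omega_{22})+\tr(H^2)\}
+4a_0a_2\tr(HA_2\Omega_{22})+2a_2^2\tr\{(A_2\Omega_{22})^2\}.
\]
In view of Lemma~\ref{lem4}, it suffices to prove $\|H\|_F=o_p(r)$. Write $H=ZFZ^T/n_z$, where $F=D_{w_0}(X^TX/n)D_{\theta_0}$. Since $\|w_0\|\le\kappa\sqrt p$ and $\|X^TX/n\|=O_p(1)$, we have $\|F\|_F=O_p(p^{-1/2})$. By Lemma~\ref{lem2} and Jensen's inequality,
\[
\tr(F\Sigma_Z)=\E(w_0^T\wh K_0\theta_0\mid X)=g_0+O_p(\delta_0).
\]
Applying Lemma~\ref{lem1}(a) to each entry of $H$ gives
\[
\E(\|H\|_F^2\mid X)\le\frac{\{\tr(F\Sigma_Z)\}^2}{n_z}+C\|F\|_F^2
=O_p\Big(\frac{\varphi^2+\delta_0^2}{n_z}+\frac1p\Big)=o_p(r^2).
\]
This proves \eqref{sig}.

\paragraph{Estimation of the variance}
We return to the original law of $\xi$. The conditional mean of $\|A_0^Ty\|^2$ is $\tr(A_0^T\Omega_{11}A_0)=O_p(r^2)$. Its conditional standard deviation is at most $C\|L_X\|^2\|A_0\|\,\|A_0\|_F=o_p(r^2)$. Also $\|(\wh A_0-A_0)^Ty\|=o_p(r)$, by Lemmas~\ref{lem1}(b) and~\ref{lem3}(a). Since $\wt y=n_z\wh A_0^Ty$, the first term of $\wh\sigma^2$ equals the first term of \eqref{sig} up to $o_p(r^2)$.

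For the other terms, use Lemma~\ref{lem3}(b), the consistency of $\wh v_k$ and $\wt g_k$, and the bound $|\wh\varphi-\varphi|\sqrt{p/N_k}=o_p(r)$. Thus $\wh\sigma^2=\sigma^2+o_p(r^2)$. Finally, $\varphi_{\beta\alpha}-\varphi=o_p(r)$, and (b) follows. \qed

\subsection{Proof of Theorem~\ref{thm5}}

Put $\nu_0=v_1v_2/N_0$, and $\nu_k=2v_k^2/N_k$ for $k=1,2$. Then $V=\sum_ka_k^2\nu_kM_k$, so $|a_k|\sqrt{p/N_k}\le C\sqrt V$. Choose $m\to\infty$ so slowly that $2^m\sqrt p/n_z\to0$. With $w_k^{(m)}$ from Lemma~\ref{lem3}(c), set
\[
d_k=a_k\nu_kw_k^{(m)}/\sqrt V .
\]
Then $p\|d_k\|_\infty\le C2^m\sqrt{p/N_k}\to0$ and $\|d_k\|^2\le C/N_k$.

Define $\Pp_t$ by replacing $\theta_k$ with $\theta_k+td_k$, and by subtracting $t\one^Td_1$ and $t\one^Td_2$ from the two error variances. For fixed $t$, this is eventually a valid Gaussian model satisfying (a); before that, set $\Pp_t=\Pp_0$. The numbers $a_k\one^Td_k=a_k^2\nu_kM_k\{1+o(1)\}/\sqrt V$ are eventually nonnegative. Expanding as in \eqref{phi} gives
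\begin{equation}\label{deriv}
(\varphi_t-\varphi)/\sqrt V\to t .
\end{equation}

The conditional covariance under $\Pp_t$ is $\Omega+t\dot\Omega$, where
\[
\dot\Omega=\begin{pmatrix}XD_{d_1}X^T-(\one^Td_1)I&XD_{d_0}Z^T\\ ZD_{d_0}X^T&ZD_{d_2}Z^T-(\one^Td_2)I\end{pmatrix}.
\]
The diagonal entries of $\dot\Omega$ have expected sum of squares at most $C(n\|d_1\|^2+n_z\|d_2\|^2)=o(1)$. After they are removed, the three distinct submatrices are $N_kA_k(d_k)$. By \eqref{ident},
\[
\E\|A_k(w_k^{(m)}-w_k)\|_F^2\le\kappa\|w_k^{(m)}-w_k\|^2/N_k=o(p/N_k).
\]
Lemma~\ref{lem3}(b),(d) therefore gives
\[
\|N_kA_k(d_k)\|=o_p(1),\qquad \|N_kA_k(d_k)\|_F^2=a_k^2\nu_k^2N_kM_k/V+o_p(1).
\]
Let $\mu_i$ be the eigenvalues of $\Omega^{-1/2}\dot\Omega\,\Omega^{-1/2}$. By Lemma~\ref{lem4}, $\max_i|\mu_i|=o_p(1)$ and
\[
\frac12\sum_i\mu_i^2=\frac{a_0^2\nu_0^2N_0M_0}{v_1v_2V}+\sum_{k=1}^2\frac{a_k^2\nu_k^2N_kM_k}{2v_k^2V}+o_p(1)=1+o_p(1).
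\]
Under $\Pp_0$, there are conditionally independent standard normal $\zeta_i$ such that
\[
\log\frac{d\Pp_t}{d\Pp_0}
=\frac12\sum_i\Big\{\frac{t\mu_i\zeta_i^2}{1+t\mu_i}-\log(1+t\mu_i)\Big\}
=t\Lambda-\frac{t^2}2+o_p(1).
\]
Here $\Lambda=\sum_i\mu_i(\zeta_i^2-1)/2$ converges in distribution to $N(0,1)$.

The H\'ajek--Le Cam local asymptotic minimax theorem \citep[Theorem~3.11.5]{vw} states that this likelihood expansion and \eqref{deriv}, both for every fixed $t$, imply the inequality in (b). For equality, apply Theorem~\ref{thm4} under $\Pp_t$. By \eqref{deriv} and $p/N_k\to0$, the ratio of its variance formula to $V$ tends to one. Hence $(\wh\varphi-\varphi_t)/\sqrt V\to N(0,1)$ under each $\Pp_t$. \qed

\subsection{Proof of Theorem~\ref{thm6}}

We have $\check w-w=(\check K+\check\delta I)^{-1}\{(K-\check K)w-\check\delta w\}$ and $\|w\|\le\kappa\sqrt p$. Lemma~\ref{lem2}, applied to the panels, gives $\|\check w\|=O_p(\sqrt p)$. By independence, $\E(\check w^T\wh K\check w\mid\check w)\le\kappa\|\check w\|^2$. Lemma~\ref{lem1}(c) then yields $\check w^T(s-\wh K\theta)=O_p(\bar\delta)$. Lemma~\ref{lem2} with $u=\theta$, applied to both the studies and the panels, gives
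\[
\check w^T\wh K\theta-g=\check w^T(\wh K-\check K)\theta-\check\delta\,\check w^T\theta=O_p(\delta+\check\delta).
\]
Next, $\check g_0=\check w_0^Ts_0$, while
\[
\check g_1-\check w_1^Ts_1=\frac1{N_1}\sum_iy_i^2\,(x_i^TD_{\check w_1}x_i-\one^T\check w_1).
\]
Given the panels, this has expected absolute value at most $C\|\check w_1\|/n=O_p(\delta_1)$, by the Cauchy--Schwarz inequality and Lemma~\ref{lem1}(a). The same argument applies to $\check g_2$. Thus $\check g_k-g_k=O_p(\bar\delta_k+\check\delta_k)=o_p(1)$ for each $k$, and the identity in \eqref{phi} completes the proof. \qed

\section{Theoretical details}\label{appB}

We use two published inequalities. \citet{latala} proved that a matrix $Y$ with independent centered entries satisfies
\begin{equation}\label{lat}
\E\|Y\|\le C\Big\{\max_i\Big(\sum_j\E Y_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\E Y_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\E Y_{ij}^4\Big)^{1/4}\Big\}.
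\end{equation}
The Hanson--Wright inequality \citep{rv} shows that, if $\eta$ has independent centered coordinates bounded by $\rho$, then
\begin{equation}\label{HW}
\Pp(|\eta^TQ\eta-\E\eta^TQ\eta|>t)\le2\exp\Big\{-c\min\Big(\frac{t^2}{\rho^4\|Q\|_F^2},\frac{t}{\rho^2\|Q\|}\Big)\Big\}.
\end{equation}

\paragraph{Proof of Lemma~\ref{lem1}}
(a) Write $a^T\eta$ as a sum over blocks and expand the fourth power. Only fourth powers and products of two squares have nonzero mean, which gives the first bound. For the second, the within-block terms of $\eta^TQ\eta$ are independent, with variances at most $C\|Q_{BB}\|_F^2$. The between-block terms for distinct unordered pairs $\{B,B'\}$ are uncorrelated, with variances at most $C(\|Q_{BB'}\|_F^2+\|Q_{B'B}\|_F^2)$. Each of the two sums thus has variance at most $C\|Q\|_F^2$.

(b) The bounds on $\|X\|$ and $\|Z\|$ follow from \eqref{lat}. Hence $\|L_X\|^2=O_p(1+n/p)$ and $\|L_Z\|^2=O_p(1+n_z/p)$. For $k=0$,
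\[
\Big(1+\frac np\Big)\Big(1+\frac{n_z}p\Big)\frac p{nn_z}=\frac p{nn_z}+\frac1n+\frac1{n_z}+\frac1p\le2\bar\delta_0^2 .
\]
The same calculation applies to $k=1,2$, since $N_1\ge n^2/2$ and $N_2\ge n_z^2/2$.

(c) Given the genotypes, $u^Ts$ has mean $u^T\wh K\theta$. By (a) and \eqref{ident}, its variance is at most
\[
C\|L_U^TA(u)L_{U'}\|_F^2\le C\|L_U\|^2\|L_{U'}\|^2\,u^T\wh Ku/N .
\]
Now use (b) and Chebyshev's inequality.

(d) Given $\beta$, the $y_i$ are i.i.d.\ with fourth moment at most $C(1+\|\beta\|^4)$. So $\wh v_1=\beta^T\Sigma_X\beta+\sigma_\epsilon^2+O_p(n^{-1/2})$. By (a) and the unit diagonal of $\Sigma_X$, we have $\beta^T\Sigma_X\beta=g_1+O_p(p^{-1/2})$. The proof for $\wh v_2$ is identical. \qed

\paragraph{Proof of Lemma~\ref{lem2}}
Let $x=\Sigma^{1/2}x_0$ and $x'=\Sigma'^{1/2}x_0'$ be independent genotype vectors from the two populations in question. Put $T=\Sigma^{1/2}D_u\Sigma'^{1/2}$, so that $\|T\|_F^2=u^TKu$. The vector $\wh Ku$ is the average, over the pairs in $\mathcal E$, of the kernel
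\[
\psi(x,x')=(x^TD_ux')\,(x\circ x').
\]
Apply Lemma~\ref{lem1}(a) first to $x_0$ and then, with Minkowski's inequality, to the coordinates of $Tx_0'$. This gives
\begin{equation}\label{four}
\E(x^TD_ux')^4\le C\,\E\|Tx_0'\|^4\le C\|T\|_F^4 .
\end{equation}
Since $\E(x_jx_j')^4\le C$, the Cauchy--Schwarz inequality yields $\E\|\psi\|^2\le Cp\,u^TKu$.

The $j$th coordinate of $\E(\psi\mid x)$ is $x_j(\Sigma'D_ux)_j=x_j(\Sigma'^{1/2}T^Tx_0)_j$. Another application of the Cauchy--Schwarz inequality and Lemma~\ref{lem1}(a) gives
\[
\E\|\E(\psi\mid x)\|^2\le C\|\Sigma'^{1/2}T^T\|_F^2\le C\,u^TKu .
\]
The same bound holds when we condition on $x'$.

Now expand $\E\|(\wh K-K)u\|^2$ as an average of covariances over $\mathcal E\times\mathcal E$. Pairs with no individual in common contribute zero. Pairs with exactly one individual in common contribute at most $Cu^TKu$. Their proportion is at most $C/n_z$ for $k=0,2$, and at most $C/n$ for $k=1$. Pairs with both individuals in common contribute at most $Cp\,u^TKu$, and their proportion is at most $2/N$. This proves the first inequality.

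For the second, write $b=(K-\wh K)u+\wh Ku$. Since $P\preceq I$ and $\wh KP\wh K\preceq\lambda\wh K$,
\[
b^TPb\le2\|(K-\wh K)u\|^2+2\lambda\,u^T\wh Ku .
\]
Taking expectations completes the proof. \qed

\paragraph{Proof of Lemma~\ref{lem3}}
Condition~\ref{con3}(a) gives $\|w\|\le\kappa\sqrt p$ and $\theta^TK^{-1}\theta\le C/p$. Recall that $\delta\to0$ and $\lambda=\delta^{4/3}$.

(a) Apply Lemma~\ref{lem2} with $b=\one$ and with $b=\theta$. Then
\[
|\one^TP\theta|\le(\one^TP\one)^{1/2}(\theta^TP\theta)^{1/2}=O_p(\delta^2+\lambda)=o_p(\delta).
\]
Next, $\wh w-w=(\wh K+\lambda I)^{-1}\{(K-\wh K)w-\lambda w\}$. Since $\wh K(\wh K+\lambda I)^{-2}\preceq\lambda^{-1}I$,
\[
N\|\wh A-A\|_F^2\le\lambda^{-1}\|(K-\wh K)w-\lambda w\|^2=O_p\{p(\delta^2/\lambda+\lambda)\}=O_p(p\,\delta^{2/3}).
\]

(b) We have $|N\|A\|_F^2-M|=|w^T(\wh K-K)w|=O_p(\delta p)$, and $M\ge p/\kappa$. The statement for $\wh M=N\|\wh A\|_F^2$ then follows from (a).

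(c) Take $w^{(m)}=\kappa^{-1}\sum_{i=0}^{m-1}(I-K/\kappa)^i\one$. The absolute row sums of $I-K/\kappa$ are at most two, which gives the first bound. The second follows from $w-w^{(m)}=(I-K/\kappa)^mw$ and $\kappa^{-1}I\preceq K\preceq\kappa I$.

(d) Letting $m\to\infty$ slowly in (c) gives $\|w\|_\infty=o(\sqrt p)$. Thus $T=\Sigma^{1/2}D_w\Sigma'^{1/2}$ satisfies $\|T\|^2=o(p)$ and $\|T\|_F^2=M\le\kappa p$. Let $\gamma_{il}$ be the entries of $NA$. Then
\[
\|NA\|^4\le\sum_{i,i',l,l'}\gamma_{il}\gamma_{i'l}\gamma_{i'l'}\gamma_{il'} .
\]
At most $N^2$ terms involve four distinct individuals. Each has expectation $\tr\{(TT^T)^2\}\le\|T\|^2\|T\|_F^2=o(p^2)$. There are $O(N^2/n_z)$ other terms, and each has expectation at most $Cp^2$ by H\"older's inequality and \eqref{four}. Hence $\E\|NA\|^4=o(N^2p^2)$, as required. \qed

\paragraph{Proof of Lemma~\ref{lem4}}
Let $Y$ be a $q\times p$ matrix with $q=o(p)$. Suppose its entries are independent, with mean zero, variance one and fourth moment at most $\kappa$. For any deterministic $p\times p$ matrix $T$ with $\|T\|\le C$, we show that
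\begin{equation}\label{gram}
\|YTY^T-\tr(T)I\|=o_p(p).
\end{equation}
The lemma then follows by taking $T=p\,\Sigma^{1/2}D_{\theta}\Sigma'^{1/2}$ and extracting submatrices. We use $Y=Z_0$ for the first assertion, and $X_0$ stacked on $Z_0$ for the second.

Fix $\rho\ge1$, and write $Y=Y_1+Y_2$. The entries of $Y_1$ are the variables $Y_{ij}1\{|Y_{ij}|\le\rho\}$ after centering. The entries of $Y_2$ are centered, with variances at most $\kappa/\rho^2$ and fourth moments at most $16\kappa$. By \eqref{lat}, $\E\|Y\|\le C\sqrt p$ and $\E\|Y_2\|\le C\sqrt p\,\{\rho^{-1}+o(1)\}$. Moreover,
\[
\|YTY^T-Y_1TY_1^T\|\le C\|Y_2\|\,(2\|Y\|+\|Y_2\|).
\]
The matrix $\E(Y_1TY_1^T)$ is diagonal, with entries $\tr(T)+O(p/\rho)$.

For unit vectors $a,a'\in\R^q$, the variable $a^TY_1TY_1^Ta'$ is a quadratic form in the bounded entries of $Y_1$. Its matrix $(aa'^T)\otimes T$ has operator norm at most $C$ and squared Frobenius norm at most $Cp$. By \eqref{HW}, for each $\varepsilon>0$ it deviates from its mean by more than $\varepsilon p$ with probability at most $2\exp\{-c(\rho,\varepsilon)p\}$. Take a union bound over two $1/4$-nets of the unit sphere, each with at most $9^q$ points. Since $q=o(p)$, this gives $\|Y_1TY_1^T-\E(Y_1TY_1^T)\|=o_p(p)$. Letting first $p\to\infty$ and then $\rho\to\infty$ proves \eqref{gram}. \qed

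\end{document}
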